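\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\z}{\zeta}
\newcommand{\sg}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
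\DeclareMathOperator{\trdeg}{tr\,deg}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Limits to contour integral formulas for two Painlev\'e II Lax systems and the related kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liechty and Wang wrote the solutions of the $4\times4$ Lax system for the homogeneous Painlev\'e II equation, and with them the tacnode kernel and a critical kernel of the two-matrix model, as contour integrals of solutions of the $2\times2$ Flaschka--Newell system. We ask how far these formulas can be simplified. Fix a nonzero Painlev\'e II solution and a single value $\sg$ of its argument, not a pole. If $\sg\ne0$, we prove that the nonzero solutions of the two systems, the kernels, and their one-point functions are not finite dimensional contour integrals $\int e^f\alpha$ with an algebraic phase $f$ and an amplitude $\alpha$ having regular singularities. If $\sg=0$, we construct such integrals from an explicit Fuchsian system, and we prove that for the solutions and the kernels the amplitude cannot be algebraic. We also show that the $4\times4$ system has differential Galois group $\SL_4$ or $\Sp_4$, so that no finite succession of algebraic differential equations of order at most two solves it.
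\end{abstract}

\section{Introduction and statement of results}

Several critical phenomena in random matrix theory are governed by the homogeneous Painlev\'e II equation (PII)
\begin{equation}\label{PII}
q''=\sg q+2q^3,
\end{equation}
and more precisely by its Hastings--McLeod solution. Among them are the closing of a gap in the one-matrix model \cite{BI}, a critical point of the two-matrix model \cite{DG}, and the tacnode at which two groups of nonintersecting Brownian paths touch \cite{DKZ,Jo,FV}. The first limiting kernel is built from a $2\times2$ linear system, and the other two from a $4\times4$ system. Liechty and Wang \cite{LW} showed that the larger system is a Laplace transform of the smaller one, and deduced double contour integral formulas for the last two kernels. Their formulas resemble the classical ones for the Airy and Pearcey kernels, except that the integrands contain solutions of the $2\times2$ system.

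One could hope to improve these formulas in two ways. The first is to remove the $2\times2$ system from the integrand, at the price of finitely many more integrations. We show that this is impossible when $\sg\neq0$. At $\sg=0$ it can be done with solutions of a Fuchsian system in the integrand, but not with algebraic functions. The second is to remove the integrations, and to express the $4\times4$ system directly through special functions of second order. We show that this is impossible for every $\sg$.

\begin{rem}
The transcendence of the solutions of \eqref{PII}, see \cite{UW}, concerns their dependence on $\sg$. In this paper $\sg$ is frozen. A formula may contain arbitrary complex constants, including $q(\sg)$ and $q'(\sg)$, and need not make sense for any other value of $\sg$. The case $\sg=0$ shows that such isolated formulas do occur. The Airy resolvent formulas of \cite{Jo,FV,Ku} are of a different nature, since expanding a resolvent produces integrals of unbounded dimension.
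\end{rem}

\emph{Throughout the paper, $q$ is a solution of \eqref{PII} which is not identically zero, and $\sg\in\C$ is not a pole of $q$.} Thus $(q(\sg),q'(\sg))\ne(0,0)$. The solution $q\equiv0$ must be excluded, because the two systems are then solved by exponentials and Airy functions.

\subsection{The two Lax systems and their kernels}

The Flaschka--Newell pair \cite{FN,FIKN} is $\pa_\z\psi=A\psi$, $\pa_\sg\psi=B\psi$, where
\begin{equation}\label{FN}
A=A_2\z^2+A_1\z+A_0=\begin{pmatrix}-4i\z^2-i(\sg+2q^2)&4q\z+2iq'\\ 4q\z-2iq'&4i\z^2+i(\sg+2q^2)\end{pmatrix},\qquad
B=\begin{pmatrix}-i\z&q\\ q&i\z\end{pmatrix}.
\end{equation}
We call the equation in $\z$ \emph{the $2\times2$ system}. It has a formal fundamental solution
\begin{equation}\label{formal}
\Psi(\z)=\bigl(I+O(\z^{-1})\bigr)\diag(e^{-\theta},e^{\theta}),\qquad \theta=\tfrac43i\z^3+i\sg\z .
\end{equation}
On each ray $\Sigma_k=\{\arg\z=(k-\frac12)\frac\pi3\}$, $k=0,\dots,5$, oriented outwards, the recessive solutions form a space of dimension one.

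\emph{The $4\times4$ system} $\pa_zm=Um$ of \cite{DKZ,DG} has parameters $r_1,r_2>0$ and $s_1,s_2,\tau\in\C$, tied to $\sg$ by
\begin{equation}\label{sigma}
\sg=\frac2C\left(\frac{s_1}{r_1}+\frac{s_2}{r_2}-\frac{2\tau^2}{r_1^2+r_2^2}\right),\qquad C=(r_1^{-2}+r_2^{-2})^{1/3}.
\end{equation}
The matrix $U$ is a polynomial of degree one in $z$, displayed in \cite[Section 1.2]{LW}. We need only three facts about it. First, one reads off from its entries that
\begin{equation}\label{sym}
\Tr U=0,\qquad U(z;\tau)^TJ+JU(z;-\tau)=0,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\end{equation}
Second, its \emph{exponents} at $\infty$, that is, the functions $\varphi$ for which $e^\varphi$ is the exponential factor of a formal solution, are \cite[Proposition 1.1]{LW}
\begin{equation}\label{exponents}
\pm\theta_1+\tau z,\quad \pm\theta_2-\tau z,\qquad
\theta_1=\tfrac23r_1(-z)^{3/2}+2s_1(-z)^{1/2},\quad \theta_2=\tfrac23r_2z^{3/2}+2s_2z^{1/2}.
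\end{equation}
Third, by \cite[Proposition 1.2 and Theorem 1.4]{LW}, every solution has the form
\begin{equation}\label{LW}
m(z)=\cM_0\sum_{k=0}^5\int_{\Sigma_k}e^{g(z,\z)}\begin{pmatrix}\psi^{[k]}(\z)\\ \z\psi^{[k]}(\z)\end{pmatrix}d\z,\qquad
g=ia\z^3+b\z^2+ic\z+\frac{2iz\z}{C}-\frac{3a\tau z}4 .
\end{equation}
Here $\cM_0$ is a fixed invertible constant matrix, $\psi^{[k]}$ is a solution of the $2\times2$ system which is recessive on $\Sigma_k$ (possibly zero), $\sum_k\psi^{[k]}=0$, and
\[
a=\frac43\,\frac{r_1^2-r_2^2}{r_1^2+r_2^2},\qquad b=\frac{8\tau}{C^2(r_1^2+r_2^2)},\qquad
c=\frac1C\left[\frac{4\tau^2(r_1^2-r_2^2)}{(r_1^2+r_2^2)^2}-\frac{2s_1}{r_1}+\frac{2s_2}{r_2}\right].
\]
Note that $|a|<4/3$.

When a statement concerns both systems, we write either of them as $m'=Um$, in the variable $z$. Let $m$ and $\widetilde m$ be nonzero solutions of $m'=Um$ and of $\widetilde m'=-U^T\widetilde m$, with $\widetilde m^Tm=0$. The associated kernel and one-point function are
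\begin{equation}\label{kernel}
K(z,y)=\frac{\widetilde m(y)^Tm(z)}{z-y},\qquad \rho(z)=K(z,z)=\widetilde m(z)^TU(z)m(z).
\end{equation}
Our results concern three types of functions of $z$:
\begin{enumerate}
\item[(i)] a component of a nonzero solution $m$;
\item[(ii)] $K(z,y)$, for any fixed $y\in\C$;
\item[(iii)] $\rho(z)$.
\end{enumerate}

\subsection{Exponential integrals}

Let $\cW$ be the algebra of differential operators with polynomial coefficients in $z,x_1,\dots,x_n$. We call an analytic function $\alpha(z,x)$ \emph{regular} if $\cW\alpha$ is a regular holonomic module \cite{Bo}. Every function of Nilsson class is regular. This covers algebraic functions, their complex powers and logarithms, solutions of Fuchsian equations evaluated at algebraic arguments, and sums and products of these.

\begin{defn}\label{def:exp}
An \emph{exponential integral} is a finite sum of functions, analytic in some disc, of the form
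\begin{equation}\label{expint}
h(z)=\int_\Gamma e^{f(z,x)}\alpha(z,x)\,dx_1\cdots dx_n .
\end{equation}
Here $n\ge0$ is arbitrary and the phase $f$ is a polynomial. The contour $\Gamma$, which may depend on $z$, consists of finitely many pieces, and on each of them the amplitude $\alpha$ is a regular function. We require that $I(\beta)=\int_\Gamma e^f\beta\,dx$ be an analytic function in the disc for every $\beta\in\cW\alpha$, and that
\begin{equation}\label{rules}
I(\pa_{x_j}\beta+\beta\,\pa_{x_j}f)=0,\qquad I(\pa_z\beta+\beta\,\pa_zf)=\frac{d}{dz}I(\beta),
\end{equation}
either exactly or up to boundary terms which are previously constructed exponential integrals. We say that $h$ has \emph{algebraic amplitude} if all the amplitudes involved, including those of the boundary terms, are algebraic functions.
\end{defn}

The rules \eqref{rules} say that one may integrate by parts and differentiate under the integral sign. They hold exactly for contours without boundary along which the integrand and its derivatives decay rapidly, as in \cite{HR}. Rational and algebraic phases are included, since $e^f=\frac1{2\pi i}\oint e^w(w-f)^{-1}dw$ moves them into the amplitude. The usual formulas for the sine, Airy, Bessel and Pearcey kernels are examples. Integrals with algebraic amplitude are the functional version of the exponential periods of \cite{KZ}.

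\subsection{Main results}

\begin{theo}\label{thm:nonzero}
Let $q\not\equiv0$, and let $\sg\neq0$ not be a pole of $q$. Then no function of type {\rm(i)}, {\rm(ii)} or {\rm(iii)}, for either system, is an exponential integral.
\end{theo}

The condition $\sg\ne0$ cannot be dropped. For a solution $\psi=\sum c_n\z^n$ of the $2\times2$ system put
\begin{equation}\label{borel}
\widehat\psi(\z,w)=\sum_{n\ge0}\Gamma\bigl(1+\tfrac n3\bigr)c_n\z^nw^{-1-n/3},\qquad |w|>\tfrac43|\z|^3,\quad|\arg w|<\pi,
\end{equation}
and introduce the $6\times6$ matrices
\begin{equation}\label{B}
B_1=\begin{pmatrix}A_2&A_1&A_0\\0&A_2&A_1\\0&0&A_2\end{pmatrix},\qquad
B_0=\begin{pmatrix}0&0&0\\A_0&-I&0\\A_1&A_0&-2I\end{pmatrix}.
\end{equation}
Let $\cC_R$ be the positively oriented boundary of the $R$-neighborhood of $(-\infty,0]$.

\begin{theo}\label{thm:zero}
Let $q\not\equiv0$ have no pole at $0$, and let $\sg=0$.
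\begin{enumerate}
\item[\rm(a)] All functions of types {\rm(i)--(iii)}, for both systems, are exponential integrals. Explicitly, $\widehat\psi(\z,w)=\z^{-3}\eta_0(w/\z^3)$, where $\eta_0$ consists of the first two components of a solution of the Fuchsian system
\begin{equation}\label{fuchs}
\frac{d\eta}{dv}=-\frac{(3vI+B_1)(B_0+3I)}{9v^2+16}\,\eta .
\end{equation}
We have $\psi(\z)=\frac1{2\pi i}\int_{\cC_R}e^w\widehat\psi(\z,w)\,dw$ for $R>\frac43|\z|^3$. With $\widehat\psi$ continued analytically, \eqref{LW} becomes
\begin{equation}\label{double}
m(z)=\frac{\cM_0}{2\pi i}\sum_{k=0}^5\int_{\Sigma_k}d\z\int_{\cC_1-\frac43|\z|^3}dw\;e^{g(z,\z)+w}
\begin{pmatrix}\widehat\psi^{[k]}(\z,w)\\ \z\widehat\psi^{[k]}(\z,w)\end{pmatrix}.
\end{equation}
\item[\rm(b)] No function of type {\rm(i)} or {\rm(ii)}, for either system, is an exponential integral with algebraic amplitude.
\end{enumerate}
\end{theo}

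We turn to the second possible improvement. A \emph{tower of order $k$} is a chain $\C(z)=F_0\subset\dots\subset F_N$ of differential fields of meromorphic functions on a disc, with $\trdeg(F_{j+1}/F_j)\le k$. Towers of order $2$ allow algebraic operations and indefinite integration. They allow one to solve $2\times2$ linear systems and second order algebraic differential equations whose coefficients are already constructed. They also allow one to substitute a function already constructed into an Airy function, a Flaschka--Newell function or a Painlev\'e transcendent.

\begin{theo}\label{thm:galois}
Let $q\not\equiv0$, and let $\sg$ not be a pole of $q$. The differential Galois group of the $4\times4$ system over $\C(z)$ is $\SL_4$ if $\tau\ne0$, and $\Sp_4$ if $\tau=0$. Its functions of types {\rm(i)--(iii)} lie in a tower of order $3$, and none of them lies in a tower of order $2$.
\end{theo}

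\begin{rem}
The proof of Theorem \ref{thm:nonzero} replaces $f$ by $\la f$ in \eqref{expint}. This rescaling is a standard tool in irregular Hodge theory \cite{HS,Sab}, and the exponents of the systems satisfied by exponential integrals were computed by Roucairol \cite{Ro}. We use it as an obstruction: it forces one particular isomonodromic deformation to be algebraic (Proposition \ref{prop:rescale}), and for our systems that deformation is the flow of PII. The nearest negative results that we know are those of Landesman and Litt \cite{LL}, who use isomonodromy to exclude local systems of geometric origin on very general curves, and of Fres\'an and Jossen \cite{FJ}, who use differential Galois theory to exclude hypergeometric formulas for certain exponential integrals. The passage from the Galois group to towers in Theorem \ref{thm:galois} is in the spirit of Singer's work \cite{Si} on solvability by second order linear equations.
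\end{rem}

\subsection{Consequences for the critical kernels and the tacnode kernel}

Let $q$ be the Hastings--McLeod solution, which has no real poles. The critical kernel of the one-matrix model has the form \eqref{kernel} for the $2\times2$ system. The critical kernel of the two-matrix model and the single-time tacnode kernel, symmetric or not, have this form for the $4\times4$ system, up to interchanging the variables, multiplying both by $i$, and a factor $e^{\kappa(z-y)}$ with $\kappa$ constant. See \cite{DG,Ku,LW}. Since the one-point function does not depend on the choice of a kernel, we obtain a statement about the processes themselves.

\begin{cor}
The one-point function of each of these three processes is an exponential integral if and only if $\sg=0$. For the two-matrix process and the tacnode process it never lies in a tower of order $2$.
\end{cor}

In particular, when $\sg\ne0$, no gauge transformation turns any of these kernels, or the multi-time tacnode kernel, into a contour integral whose restriction to the diagonal is an exponential integral.

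\subsection{Outlook}

Two questions at $\sg=0$ are left open. Theorem \ref{thm:zero}(b) does not cover the one-point function, and it does not cover amplitudes which are products of irrational powers of algebraic functions. On the other hand, Proposition \ref{prop:rescale} holds for systems of any size with arbitrary singularities. We expect it to apply to the inhomogeneous PII equation and to the hard-edge tacnode kernel.

\subsection*{Organization of the paper}

Section \ref{sec:galois} collects the algebraic properties of the two systems and proves Theorem \ref{thm:galois}. Theorem \ref{thm:nonzero} is proved in Section \ref{sec:nonzero}, and Theorem \ref{thm:zero} in Section \ref{sec:zero}. We use standard facts on holonomic modules from \cite{Bo} and on differential Galois theory from \cite{vdPS}. Hodge theory enters only in Section \ref{sec:hodge}.

\section{Proof of Theorem \ref{thm:galois}}\label{sec:galois}

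Let $\cD=\C[z]\langle\pa_z\rangle$. To a polynomial system $m'=Um$ we attach the $\cD$-module which is free over $\C[z]$ on symbols $\mu_j$ with $\pa_z\mu=U\mu$. Solutions are homomorphisms from this module to the entire functions. The module is simple exactly when the system is irreducible over $\C(z)$. Two such modules are isomorphic as soon as they are isomorphic over $\C(z)$, because a rational gauge transformation between polynomial systems has no finite poles.

We write $E$ and $T$ for the modules of the $2\times2$ and $4\times4$ systems. For $V=E$ or $T$, we write $\End_0V$ for the module of the system $X'=[U,X]$, $\Tr X=0$.

\begin{lem}\label{lem:simple}
\begin{enumerate}
\item[\rm(a)] The module $E$ is simple.
\item[\rm(b)] For given $\sg$, the isomorphism class of $E$ determines $q(\sg)^2$. If $\sg=0$, the pull-backs of $E$ under $\z\mapsto\omega^j\z$, where $\omega=e^{2\pi i/3}$ and $j=0,1,2$, are pairwise non-isomorphic.
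\item[\rm(c)] We have $T\cong E[z]e^g/\pa_\z(E[z]e^g)$, and this module is simple.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A subsystem of rank one gives a solution $\chi(\z)P(\z)$, where $\chi$ is scalar and $P$ is a polynomial vector without zeros. Since $(\chi'/\chi)P=AP-P'$, the function $\chi$ is the exponential of a polynomial. Comparison with \eqref{formal} shows that $P$ is a constant multiple of a coordinate vector. Then $A_{12}$ or $A_{21}$ vanishes identically, so $q(\sg)=q'(\sg)=0$, which is excluded.

(b) Let $X$ be a polynomial gauge transformation between two systems having formal solutions $\Psi,\widetilde\Psi$ of the form \eqref{formal}, with the same $\theta$. The constant matrix $\widetilde\Psi^{-1}X\Psi$ is diagonal, since its off-diagonal entries are Laurent series times $e^{\pm2\theta}$. Hence $X$ equals this matrix up to $O(\z^{-1})$, and so $X$ is constant and diagonal. It therefore preserves
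\[
A_{12}A_{21}=16q^2\z^2+4q'^2 .
\]
This gives the first claim. If $\sg=0$, then $\theta(\omega\z)=\theta(\z)$, and for the rotated matrix $\omega A(\omega\z)$ the product is $16\omega q^2\z^2+4\omega^2q'^2$. The two products differ, which gives the second claim.

(c) The quotient is the vector space $E$, with $\cD$ acting through an isomorphism of Weyl algebras, so it is simple. The variable $z$ acts as a nonzero multiple of $\pa_\z+3ia\z^2+2b\z+ic$. This operator raises the degree in $\z$ by exactly two, because $A_2+3iaI$ is invertible. Hence the four entries of $(\mu,\z\mu)$ form a basis over $\C[z]$. Integration as in \eqref{LW} defines a homomorphism from the quotient to the entire functions, since the boundary terms at $\z=0$ cancel. For $m\neq0$ it is nonzero, and thus injective. It follows that the basis $\cM_0(\mu,\z\mu)^T$ itself satisfies the $4\times4$ system.
\end{proof}

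\begin{lem}\label{lem:group}
The Galois group of $E$ is $\SL_2$. That of $T$ is $\SL_4$ if $\tau\ne0$, and $\Sp_4$ if $\tau=0$.
\end{lem}

\begin{proof}
The Picard--Vessiot field of a polynomial system consists of functions meromorphic in $\C$, so its algebraic elements are rational. Hence the group $G$ is connected. In our two cases it is also irreducible and unimodular, and therefore semisimple. This settles $E$.

For $T$ the possibilities are $\SL_2$ acting on cubic forms, $\SO_4$, $\Sp_4$ and $\SL_4$, of ranks $1,2,2,3$. The group $G$ contains the exponential torus at $\infty$, whose dimension is the dimension over $\mathbb Q$ of the span of the exponents \cite[Chapters 3 and 8]{vdPS}. The leading coefficients of $\theta_1$ and $\theta_2$ have a purely imaginary ratio. By \eqref{exponents}, the torus has dimension $3$ if $\tau\ne0$, and then $G=\SL_4$. If $\tau=0$ it has dimension $2$, and $G\subset\Sp_4$ by \eqref{sym}. By Schur's lemma $\SO_4$ preserves no symplectic form, so $G=\Sp_4$.
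\end{proof}

\begin{lem}\label{lem:types}
Let $V=E$ or $T$. If $h$ has type {\rm(i)} or {\rm(ii)}, then $\cD h$ contains a copy of $V$. If $h$ has type {\rm(iii)}, then $\cD h$ is a nonzero subquotient of $\End_0V$. The module $\End_0V$ has no trivial composition factor.
\end{lem}

\begin{proof}
A nonzero solution is an injective homomorphism on the simple module $V$. Both $m_j(z)$ and $(z-y)K(z,y)$ are images of nonzero elements, since $\widetilde m(y)\neq0$. This proves the first claim. The last claim follows from Lemma \ref{lem:group} and Schur's lemma.

The matrix $X=m\widetilde m^T$ solves $X'=[U,X]$ and $\Tr X=0$, and $\rho=\Tr(UX)$. It remains to see that $\rho\not\equiv0$. Let $M$ be the fundamental solution with $M(0)=I$. Then $Z=M^{-1}UM$ takes values in the Lie algebra $\mathfrak g$ of $G$, and $\rho=\widetilde m(0)^TZ\,m(0)$. If $\rho\equiv0$, applying the Galois group gives $\widetilde m(0)^T\gamma^{-1}Z(z)\gamma\,m(0)=0$ for all $z\in\C$ and $\gamma\in G$. The matrices $\gamma^{-1}Z(z)\gamma$ span a nonzero ideal of $\mathfrak g$, hence all of $\mathfrak g$. For our three groups $\mathfrak g\,m(0)$ is the whole space. Thus $\widetilde m(0)=0$, a contradiction.
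\end{proof}

We now complete the proof of Theorem \ref{thm:galois}. Let $P$ be the Picard--Vessiot field of $T$. It contains all functions of types (i)--(iii). It lies in a tower of order $3$: for each column of a fundamental solution, adjoin first the three ratios of its components and then one component.

Consider a tower of order $2$, and let $G_j\subset G$ be the Galois group of $T$ over $F_j$. Then
\[
\dim G_{j+1}=\trdeg(F_{j+1}P/F_{j+1})\ge\trdeg(F_jP/F_j)-2=\dim G_j-2 .
\]
Every proper algebraic subgroup of $\SL_4$ or $\Sp_4$ has codimension at least $3$. Indeed, a maximal connected subgroup is parabolic or reductive. The parabolic ones have codimension $3$ or $4$, and the largest reductive ones, $\Sp_4\subset\SL_4$ and $\SL_2\times\SL_2\subset\Sp_4$, have codimension $5$ and $4$. By induction $G_N=G$, which means that $P\cap F_N=\C(z)$. By Lemma \ref{lem:types}, no function of type (i)--(iii) is rational. \qed

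\section{Proof of Theorem \ref{thm:nonzero}}\label{sec:nonzero}

The argument has four steps.
\begin{description}
\item[Step 1] We replace an exponential integral by a $\cD$-module which does not remember the contour.
\item[Step 2] We study deformations which multiply all exponents by a parameter $\la$. Such a deformation is determined by its value at $\la=1$, and subsystems deform with it.
\item[Step 3] We show that $f\mapsto\la f$ produces a deformation of this kind, with coefficients rational in $\la$.
\item[Step 4] We show that $\sg\mapsto\la^{2/3}\sg$ produces one too. Comparing the two makes $q$ algebraic.
\end{description}

\subsection{Step 1: From integrals to modules}

For a regular holonomic $\cW$-module $N$ and a polynomial $f$, consider the holonomic $\cD$-module
\begin{equation}
H(N,f)=Ne^f\Big/\sum_j\pa_{x_j}(Ne^f).
\end{equation}

\begin{lem}\label{lem:H}
If $h$ is an exponential integral, then $\cD h$ has finite length, and each of its composition factors is a composition factor of some $H(N,f)$. Here $N=\cW\alpha$ for one of the amplitudes $\alpha$ involved in $h$ or in its boundary terms.
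\end{lem}

\begin{proof}
The analytic functions on the disc which have the stated property form a $\cD$-module $\mathcal B$. By induction we may assume that the boundary terms lie in $\mathcal B$. Regard $\alpha$ as the tuple of its values on the pieces of $\Gamma$, so that $N=\cW\alpha$ is regular holonomic. By \eqref{rules}, the map $I$ induces a homomorphism from $H(N,f)$ to the analytic functions modulo $\mathcal B$. Hence $\cD h/(\cD h\cap\mathcal B)$ is a subquotient of $H(N,f)$. The submodule $\cD h\cap\mathcal B$ is generated by finitely many elements of $\mathcal B$, because $\cD$ is Noetherian.
\end{proof}

\subsection{Step 2: Homogeneous families}

Let $\varepsilon=\la-1$ and $\cO=\C[[\varepsilon]]$. Let $\FF$ be an algebraic closure of the fraction field $F$ of $\cO$. For a finite set $S\subset\mathbb P^1$ containing $\infty$, let $\cA$ be the ring of rational functions of $z$ with poles in $S$. We enlarge $S$ whenever convenient.

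A \emph{family} is a finitely generated module $\cG$ over $\cO\otimes_\C\cA$, with commuting actions of $\pa_z$ and $\pa_\la$ obeying the Leibniz rule. This ring has no nontrivial ideal stable under both derivations. The Fitting ideals of a family are stable, so every family is projective. Consequently the \emph{special fibre} $\cG_1=\cG/\varepsilon\cG$ and the \emph{generic fibre} $\cG_\FF=\FF(z)\otimes\cG$ are exact functors which preserve the rank. We regard both fibres as systems in $z$ alone.

We call $\cG$ \emph{homogeneous} if, at every point of $S$, every exponent of $\cG_\FF$ is $\la\varphi$ for a Puiseux polynomial $\varphi$ with coefficients in $\C$. Subquotients, duals and tensor products of homogeneous families are homogeneous.

The next lemma is a simple case of formal reduction with parameters \cite{BV,An}, and we include a proof. We write $\cO((t))=\cO[[t]][t^{-1}]$, which is a principal ideal domain.

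\begin{lem}\label{lem:formal}
Let $\cG$ be homogeneous and $p\in S$. For a suitable root $t$ of the local coordinate at $p$,
\begin{equation}\label{decomp}
\cG\otimes\cO((t))\cong\bigoplus_{\varphi\in t^{-1}\C[t^{-1}]}e^{\la\varphi}\otimes\cR_\varphi ,
\end{equation}
where $\cR_\varphi$ has a basis killed by $\pa_\la$, in which the matrix of $t\pa_t$ has entries in $\C[[t]]$.
\end{lem}

\begin{proof}
We prove this for any free $\cO((t))$-module $\cM$ of finite rank, with commuting $\pa_t$ and $\pa_\la$, whose exponents lie in $\la t^{-1}\C[t^{-1}]$. We use induction on their largest pole order $k$.

By the Levelt--Turrittin theorem, there are a finite extension $F'$ of $F$ and a basis of $\cM\otimes F'((t))$ in which $t\pa_t$ is block diagonal, with blocks $\la t\varphi'I+C_\varphi$. Here $C_\varphi$ has entries in $F'$, and no two of its eigenvalues differ by a nonzero integer. Let $\Lambda$ be the $F'[[t]]$-span of this basis, and put $\Lambda_0=\Lambda\cap\cM$.

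If $\Lambda_*$ is the $\cO[[t]]$-span of any basis of $\cM$, then $t^l\Lambda_*\subset\Lambda_0\subset t^{-l}\Lambda_*$ for large $l$. So $\Lambda_0$ is finitely generated and $\Lambda_0[t^{-1}]=\cM$. The $\cO$-module $\Lambda_0/t\Lambda_0$ embeds in $\Lambda/t\Lambda$, so it is torsion free, and hence free. Lifting a basis shows that $\Lambda_0$ is free over $\cO[[t]]$.

Suppose $k>0$. The operator $t^{k+1}\pa_t$ preserves $\Lambda_0$. On $\Lambda/t\Lambda$, and hence on $\Lambda_0/t\Lambda_0$, it is annihilated by a polynomial $\prod_j(X-\la c_j)$ with distinct $c_j\in\C$. The differences $\la(c_i-c_j)$ are units of $\cO$. The usual block diagonalization, power by power in $t$ \cite{Wa}, can therefore be carried out over $\cO[[t]]$. It splits $\cM$ into $\pa_t$-stable summands, on which $t^{k+1}\pa_t$ has the scalar leading terms $\la c_j$.

An off-diagonal block of $\pa_\la$ is a linear map between two summands which commutes with $\pa_t$. Its lowest order coefficient is killed by $\la(c_i-c_j)$, so the block is zero. Thus the summands are stable under $\pa_\la$. Tensoring the $j$-th summand with $e^{\la c_jt^{-k}/k}$ lowers its pole order, and the induction hypothesis applies.

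Suppose $k=0$, and let $\sum X_jt^j$ be the matrix of $\pa_\la$ in the Levelt--Turrittin basis. Commutation with $t\pa_t$ gives $jX_j=\pm[C_0,X_j]$ for $j\ne0$, so these $X_j$ vanish. Hence $\Lambda_0$ is stable under $\pa_\la$ as well as $t\pa_t$. Solving $\pa_\la e=0$ in power series in $\varepsilon$, we obtain a basis of $\Lambda_0$ killed by $\pa_\la$. In this basis the matrix of $t\pa_t$ does not depend on $\la$.
\end{proof}

\begin{lem}\label{lem:lift}
Let $\cG$ and $\cG'$ be homogeneous.
\begin{enumerate}
\item[\rm(a)] Every morphism $\cG'_1\to\cG_1$ lifts to a morphism of families. An isomorphism lifts to an isomorphism.
\item[\rm(b)] Every subquotient of $\cG_1$ is the special fibre of a subquotient of $\cG$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Replacing $\cG$ by $\cG'^\vee\otimes\cG$, we must lift an element $v_1\in\cG_1$ with $\pa_zv_1=0$ to an element of $\cG$ killed by both derivations. In the $\varepsilon$-adic completion of $\cG$ there is a unique $v$ with $\pa_\la v=0$ which reduces to $v_1$. By the same uniqueness, $\pa_zv=0$. Embed $\cG$ as a direct summand in a free module. The coordinates of $v$ are then series $\sum_j\varepsilon^jv^{(j)}(z)$ with $v^{(j)}\in\cA$.

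At $p\in S$, the element $v_1$ lies in the special fibre of the summand $\cR_0$ of \eqref{decomp}, since the other summands have no nonzero horizontal Laurent series. So $v_1$ is a $\C((t))$-combination of the basis of $\cR_0$ killed by $\pa_\la$. By uniqueness, $v$ is the same combination. Hence the pole orders of the $v^{(j)}$ at $p$ are bounded independently of $j$. As this holds for all $p\in S$, the $v^{(j)}$ span a finite dimensional space, and so $v\in\cG$.

The kernel and cokernel of the lift of an isomorphism have zero special fibre, and therefore vanish.

(b) It is enough to lift a submodule $W\subset\cG_1$, say of rank $k$. We have $\bigwedge^kW=\cA e$, where $\pa_ze=\bigl(\varphi'+\sum_p\kappa_p/(z-p)\bigr)e$ with $\varphi\in\cA$ and $\kappa_p\in\C$. The family $\cL$ generated by $e^{\la\varphi}\prod_p(z-p)^{\kappa_p}$ is homogeneous, and $\cL_1\cong\bigwedge^kW$. By (a), the inclusion of $\bigwedge^kW$ lifts to a morphism $\cL\to\bigwedge^k\cG$. Exterior multiplication then gives a morphism $\cG\to\cL^\vee\otimes\bigwedge^{k+1}\cG$. By exactness, the special fibre of its kernel is $\{v:v\wedge e=0\}=W$.
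\end{proof}

\subsection{Step 3: Rescaling the phase}

For $N$ and $f$ as in Step 1, put
\begin{equation}\label{R}
R=N[\la]e^{\la f}\Big/\sum_j\pa_{x_j}\bigl(N[\la]e^{\la f}\bigr),\qquad \cH=(\cO\otimes\cA)\otimes_{\C[\la,z]}R .
\end{equation}
If we write $w=\pa_\la$ and $\pa_w=-\la$, then $R$ is the zeroth direct image of $N$ under $(z,x)\mapsto(z,f(z,x))$. It is therefore regular holonomic in the variables $(z,w)$.

\begin{lem}\label{lem:GM}
For $S$ large enough, $\cH$ is a homogeneous family with special fibre $\cA\otimes H(N,f)$.
\end{lem}

\begin{proof}
The special fibre is obtained by setting $\la=1$ in \eqref{R}.

\emph{Finite generation.} The restriction of $R$ to a generic line $z=\mathrm{const}$ is regular. Hence every element of $R$ is killed by a nonzero operator $\sum_{j\le l}a_j(z,w)\pa_w^j$ with polynomial coefficients which satisfies Fuchs' condition at $w=\infty$:
\[
\deg_wa_j\le\deg_wa_l-l+j .
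\]
Written in terms of $\la$ and $\pa_\la$, this operator has leading coefficient $\la^l$ times a nonzero polynomial in $z$. Moreover $\C(z)\otimes R$ is holonomic, hence finitely generated, over $\C(z)[w]\langle\pa_w\rangle$. It follows that $\C(z)[\la^{\pm1}]\otimes R$ is finitely generated over $\C(z)[\la^{\pm1}]$.

Choose a finite set of generators in $R$ which also generates $R$ over the Weyl algebra. For large $S$, their derivatives in $z$ and $\la$ lie in their $\cA[\la^{\pm1}]$-span. This span is then all of $\cA[\la^{\pm1}]\otimes R$, and so $\cH$ is a family.

\emph{Homogeneity.} This can be deduced from \cite{Ro}, but there is a short direct argument. Fix $p\in S$. Substitute $z=u^k$ if $p=\infty$, and $z=p+u^{-k}$ otherwise. Choose $k$ so that the exponents at $p$ of both fibres become polynomials in $u^2$, taken without constant term.

For $\varphi\in\C[u]$, let $\cG$ be the pull-back of $\cH$ to the $u$-line, with $0$, $\infty$ and the preimage of $S$ removed, tensored with $e^{-\la\varphi}$. The cokernel of $\pa_u$ on $\cG$ is $\cO\otimes_{\C[\la]}Q$, where $Q$ is the zeroth direct image of the pull-back of $N$ under the function $f-\varphi$. This $Q$ is regular holonomic on the $w$-line. By the argument just given, the cokernel is finitely generated over $\cO$. It carries an action of $\pa_\la$, so it is free. The kernel of $\pa_u$ is also free of finite rank, because evaluation at a point is injective on it.

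Since $\cG$ and the cokernel are flat over $\cO$, both the kernel and the cokernel commute with the base changes $\cO\to\C$ and $\cO\to\FF$. So $\pa_u$ has the same index over $\C$ and over $\FF$. Deligne's index formula \cite[II.6.21]{De70} states that this index is the rank times the Euler characteristic of the punctured line, minus the sum of the irregularities. The irregularity at a point is the sum of the pole orders of the exponents. We conclude that $\cG_1$ and $\cG_\FF$ have the same total irregularity, for every $\varphi$.

Now take $\varphi\in u^2\C[u^2]$, and replace it by $\varphi+u$. The irregularities at finite points do not change. At $u=\infty$, the irregularity of the special fibre increases by the multiplicity of $\varphi$ as an exponent of $\cH_1$. That of the generic fibre increases by the multiplicity of $\la\varphi$ as an exponent of $\cH_\FF$. These multiplicities are therefore equal. The former add up to the rank, so the $\la\varphi$ account for all the exponents of $\cH_\FF$.
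\end{proof}

Let $L$ be the algebraic closure of $\C(\la)$ in $\FF$. The group $\Aut(\FF/L)$ acts on systems over $\FF(z)$ through their coefficients. We refer to the images of a system as its \emph{conjugates}.

\begin{prop}\label{prop:rescale}
Let $\cV$ be a homogeneous family whose special fibre is a subquotient of $\cA\otimes H(N,f)$. Then $\cV_\FF$ is a subquotient of $\FF(z)\otimes R$. In particular, each composition factor of $\cV_\FF$ has only finitely many conjugates, up to isomorphism.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:GM} and \ref{lem:lift}(b), some subquotient of $\cH$ has special fibre $\cV_1$. By Lemma \ref{lem:lift}(a), it is isomorphic to $\cV$. The system $\cH_\FF=\FF(z)\otimes R$ is defined over $\C(\la,z)$, so $\Aut(\FF/L)$ permutes the isomorphism classes of its finitely many composition factors.
\end{proof}

\subsection{Step 4: Rescaling the Lax systems}

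Let $\cE$ be the free $\cO[\z]$-module of rank two on which $\pa_\z$ and $\pa_\la$ act as they do on $\psi(\la^{1/3}\z;\la^{2/3}\sg)$, where $\psi$ solves both equations of the Flaschka--Newell pair. Its coefficients involve the power series
\[
\mathbf q=q(\la^{2/3}\sg),\qquad \mathbf p=q'(\la^{2/3}\sg).
\]
The two derivations commute because $q$ solves \eqref{PII}. Put
\[
\cT=\cE[z]e^{\la g}/\pa_\z(\cE[z]e^{\la g}).
\]
The degree count in Lemma \ref{lem:simple}(c) shows that $\cT$ is free of rank four over $\cO[z]$. Thus $\cE$ and $\cT$ are families, with special fibres $E$ and $T$. From \eqref{LW} we have
\begin{equation}\label{scale}
\la\,g(z,\z;s_1,s_2,\tau)=g(\la^{2/3}z,\la^{1/3}\z;\la^{2/3}s_1,\la^{2/3}s_2,\la^{1/3}\tau),
\end{equation}
and this change of parameters multiplies \eqref{sigma} by $\la^{2/3}$.

Hence, in the variables $\la^{1/3}\z$ and $\la^{2/3}z$, the generic fibres are again modules of the form $E$ and $T$, now with parameters in $\FF$, and with $(\mathbf q,\mathbf p)\neq(0,0)$. There is a field isomorphism $\FF\cong\C$ fixing $i,r_1,r_2$ and $C$. So \eqref{formal}, \eqref{exponents} and the algebraic results of Section \ref{sec:galois} apply to the generic fibres. In particular their exponents are $\la$ times those of $E$ and $T$, and both families are homogeneous.

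Let $\cV$ be $\cE$ or $\cT$, and suppose that one of the corresponding functions of type (i)--(iii) is an exponential integral.

\emph{We claim that $\cV_\FF$ has finitely many conjugates.} For types (i) and (ii), this follows from Lemmas \ref{lem:types} and \ref{lem:H} and Proposition \ref{prop:rescale}, since $\cV_\FF$ is irreducible.

For type (iii), the same lemmas show that some composition factor of $\End_0\cV_1$ occurs in a module $H(N,f)$. By Lemma \ref{lem:lift}(b), it lifts to a subquotient of $\End_0\cV$. Proposition \ref{prop:rescale} then gives a composition factor $W$ of $\End_0\cV_\FF$ with finitely many conjugates. By Lemma \ref{lem:types}, $W$ is not trivial.

We now use the Goursat--Kolchin argument, see \cite[Section 1.8]{Ka}. Let $\nu\in\Aut(\FF/L)$ fix the class of $W$, and let $G$ and $G'$ be the Galois groups of $\cV_\FF$ and $\nu\cV_\FF$. The Galois group of the direct sum is connected and maps onto each of them. By Goursat's lemma, its Lie algebra is $\mathfrak g\oplus\mathfrak g'$ or the graph of an isomorphism. The first case is impossible, since the action on $W$ is nontrivial and factors through both $G$ and $G'$. In the second case both projections are isogenies, and hence isomorphisms, because $G$ and $G'$ are simply connected. So $\nu\cV_\FF$ is an irreducible representation of $G$ of the same dimension as the standard one. It is therefore isomorphic to $\cV_\FF$ or to its dual. Such $\nu$ form a subgroup of finite index, and the claim follows.

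The coefficients of $\la g$ lie in $L$, and the transform in Lemma \ref{lem:simple}(c) is invertible. So in either case $\cE_\FF$ has finitely many conjugates. By Lemma \ref{lem:simple}(b), the element $\mathbf q^2$ has a finite orbit under $\Aut(\FF/L)$, and hence belongs to $L$.

Thus $q(\la^{2/3}\sg)$ is an algebraic function of $\la$. Since $\sg\ne0$, the function $q$ is algebraic. It is meromorphic in $\C$ \cite{FIKN}, so it is rational. Let $k$ be its degree at infinity. If $k\ge1$, the term $2q^3$ dominates the other two terms of \eqref{PII} at infinity. If $k\le0$, the term $\sg q$ does. Hence $q\equiv0$, contrary to our assumption. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{sec:zero}

\subsection{Proof of part (a)}

We combine two classical devices, reduction of the Poincar\'e rank \cite{Tu} and the Laplace transform of a system of Poincar\'e rank one \cite{BJL}. Put
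\[
\xi=\z^3,\qquad Y=(\psi,\ \z^{-1}\psi,\ \z^{-2}\psi)^T .
\]
The $2\times2$ system gives
\begin{equation}\label{rankone}
3\xi\,\frac{dY}{d\xi}=(\xi B_1+B_0)Y ,
\end{equation}
with the matrices \eqref{B}. By \eqref{FN},
\[
A(\z)^2=\bigl(-16\z^4-8\sg\z^2+4q'^2-(\sg+2q^2)^2\bigr)I .
\]
The blocks of $B_1^2$ are the coefficients of $\z^4$, $\z^3$ and $\z^2$ in $A^2$. Therefore
\begin{equation}\label{key}
B_1^2=-16I\qquad\text{if and only if}\qquad\sg=0 .
\end{equation}

By Gronwall's inequality, $\psi(\z)=O\bigl(\exp(\frac43|\z|^3+O(|\z|^2))\bigr)$. Hence the series \eqref{borel} converges in the stated region. For $\operatorname{Re}w>\frac43|\z|^3$ we may integrate term by term, and we find
\begin{equation}\label{laplace}
\widehat\psi(\z,w)=\int_0^\infty e^{-tw}\psi(t^{1/3}\z)\,dt=\z^{-3}\eta_0(w/\z^3),\qquad
\eta(v)=\int_0^{\z^3\cdot\infty}e^{-v\xi}Y(\xi)\,d\xi .
\end{equation}
Since $Y=O(\xi^{-2/3})$ at $0$, the last integral converges, and integration by parts in \eqref{rankone} produces no boundary term. The result is
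\begin{equation}\label{okubo}
(3vI-B_1)\,\eta'=-(B_0+3I)\,\eta .
\end{equation}
By \eqref{key}, this is \eqref{fuchs}, whose only singularities are simple poles at $\pm4i/3$ and $\infty$. So the components of $\widehat\psi$ are of Nilsson class.

Hankel's formula for $1/\Gamma(1+n/3)$, applied term by term, gives the integral for $\psi$ over $\cC_R$. For $\z$ in a bounded disc we can fix $R$. The integrand and its derivatives then decay exponentially, so \eqref{rules} holds.

Next let $\z\in\Sigma_k$, so that $\z^3=\pm i|\z|^3$. The singular points of \eqref{fuchs} correspond to $w=\pm\frac43|\z|^3$. The recessive solution $\psi^{[k]}$ is $O(e^{-4|\z|^3/3})$ on $\Sigma_k$, so by \eqref{laplace} the function $\widehat\psi^{[k]}$ is analytic for $\operatorname{Re}w>-\frac43|\z|^3$. By \eqref{fuchs}, it continues to the complement of $(-\infty,-\frac43|\z|^3]$. We may thus deform $\cC_R$ into $\cC_1-\frac43|\z|^3$, and \eqref{LW} becomes \eqref{double}.

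It remains to check \eqref{rules} for \eqref{double}. On the part of the contour where $|\z|\le\frac12$, we have $|w|\ge\frac56$ and $\frac43|\z|^3\le\frac16$. There the series \eqref{borel} and each of its derivatives are bounded. Where $|\z|\ge\frac12$, the point $w/\z^3$ stays at distance at least $|\z|^{-3}$ from the endpoint of the cut. Since \eqref{fuchs} is Fuchsian, the amplitude and each of its derivatives grow at most polynomially in $(\z,w)$. On the other hand, for $w=w_0-\frac43|\z|^3$ with $w_0\in\cC_1$,
\[
|e^{g+w}|\le\exp\Bigl(\operatorname{Re}w_0-\bigl(\tfrac43-|a|\bigr)|\z|^3+O(1+|\z|^2)\Bigr),
\]
locally uniformly in $z$. So all the integrands decay rapidly. The six pieces share the boundary $\{0\}\times\cC_1$, and the contributions of this boundary cancel because $\sum_k\widehat\psi^{[k]}=0$ near it. Stokes' theorem and dominated convergence now give \eqref{rules}.

This proves (a) for type (i). For type (ii), take a linear combination and divide the amplitude by $z-y$, on a disc avoiding $y$. For type (iii), note that $\widetilde m$ is a constant matrix times a solution of the $2\times2$ system or, by \eqref{sym}, of the $4\times4$ system with $\tau$ replaced by $-\tau$. This change does not affect $\sg$. Hence $\rho$ is a sum of products of two of the above integrals, with polynomial coefficients. Each product is a rapidly convergent integral over the product contour. \qed

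\subsection{Proof of part (b)}\label{sec:hodge}

The idea is that an algebraic amplitude would put a Hodge structure on an irreducible piece of \eqref{fuchs}, whereas this piece has a symmetry which no Hodge structure allows.

We say that a regular holonomic module is \emph{of Hodge origin} if each of its composition factors is a direct summand of the module underlying a polarizable Hodge module. We write $\MC_\chi$ for Katz's middle convolution with the Kummer module of monodromy $\chi\ne1$. We use the following known results.
\begin{enumerate}
\item[(H1)] Modules of Hodge origin are stable under subquotients, extensions, and the cohomology modules of algebraic direct and inverse images. The structure sheaf is of Hodge origin, and hence so is $\cW\alpha$ for algebraic $\alpha$ \cite{Sai}.
\item[(H2)] A simple module of Hodge origin on the line, not supported at a point, underlies a polarized complex variation of Hodge structure away from its singularities. This variation is unique up to an integer shift of the Hodge filtration \cite[Proposition 1.13]{De87}.
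\item[(H3)] The Fourier transform of $\MC_\chi V$ is the minimal extension at the origin of the Fourier transform of $V$ tensored with the Kummer module of monodromy $\chi^{-1}$ \cite[Section 1]{DS}.
\item[(H4)] Let $V$ be as in (H2) and nonconstant, and fix a finite singular point. For $\gamma\in\mathbb R/\mathbb Z$, let $\mu^p_\gamma(V)$ be the Hodge numbers of the vanishing cycles with eigenvalue $e^{-2\pi i\gamma}$. If $\chi=e^{-2\pi i\gamma_0}$ with $0<\gamma_0<1$, then $\MC_\chi V$ underlies a polarized variation with
\[
\mu^p_\gamma(\MC_\chi V)=\mu^{p-e(\gamma)}_{\gamma-\gamma_0}(V),
\]
where $e$ equals $0$ on one of the two arcs $(0,\gamma_0]$, $(\gamma_0,1]$ and equals $1$ on the other. This is \cite[Theorem 3.1.2(2)]{DS}, a consequence of Saito's Thom--Sebastiani theorem. It needs no condition on the monodromy at infinity, see \cite[Section 3]{DR} and \cite{Ma}.
\end{enumerate}

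Let $\mathfrak H$ be the class of simple $\cD$-modules which occur in some $H(N,f)$ with $N$ of Hodge origin. It is stable under linear changes of the variable and under tensoring with the exponential of a polynomial. It is also stable under the Fourier transform. Indeed, the transform of $H(N,f)$ is $H(N[v],f-vz)$, with $z$ as a new variable of integration.

\begin{lem}\label{lem:regular}
If $V\in\mathfrak H$ is regular holonomic and is not supported at a point, then $V$ is of Hodge origin.
\end{lem}

\begin{proof}
The constant family $\cO\otimes\cA\otimes V$ is homogeneous, since all its exponents vanish. By Proposition \ref{prop:rescale}, the irreducible system $\FF(z)\otimes V$ is a composition factor of $\FF(z)\otimes R'$, for some composition factor $R'$ of the module $R$ in \eqref{R}. By (H1), $R'$ is of Hodge origin in the variables $(z,w)$. Being simple, it embeds in $R''=\C(\la,z)\otimes R'$, and $R''$ is simple under the pair $\pa_z,\pa_\la$.

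Let $W\subset R''$ be a simple submodule for $\pa_z$ alone. The spaces $W+\pa_\la W+\dots+\pa_\la^jW$ exhaust $R''$, and their successive quotients are quotients of $W$. So $\FF(z)\otimes V$ is a composition factor of $\FF(z)\otimes W$. In characteristic zero, extension of the field of constants preserves semisimplicity and commutes with $\Hom$. Hence there is a nonzero morphism $\C(\la,z)\otimes V\to R''$ commuting with $\pa_z$.

This morphism has no poles in $z$ outside $S$. After multiplication by a polynomial in $\la$, it therefore maps $V$ into $\cA\otimes R'$. It then maps $V$ into $R'$, because $V$ is simple and torsion free, while $(\cA\otimes R')/R'$ is a torsion $\C[z]$-module.

So $Q=\Hom_\cD(V,R')$ is a nonzero module over $\C[w]\langle\pa_w\rangle$. The natural map $V\otimes_\C Q\to R'$ is injective because $V$ is simple, and surjective because $R'$ is simple. In particular $Q$ is simple, and hence holonomic. For a suitable $w_0\in\C$, the kernel or the cokernel of $w-w_0$ on $Q$ is nonzero. A nonzero sum of copies of $V$ is then a cohomology module of the inverse image of $R'$ on the line $w=w_0$. We conclude by (H1).
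\end{proof}

Suppose now that a function of type (i) or (ii) is an exponential integral with algebraic amplitude. By Lemmas \ref{lem:types} and \ref{lem:H}, either $E$ or $T$ belongs to $\mathfrak H$. By Lemma \ref{lem:simple}(c), $E\in\mathfrak H$ in both cases.

Regard $E[\z^{-1}]$ as a module $P^\circ$ in the variable $\xi=\z^3$. It is the module of rank six of the system \eqref{rankone}. Its pull-back to the $\z$-line is the sum of the three rotations of $E[\z^{-1}]$. By Lemma \ref{lem:simple}, these are irreducible and pairwise non-isomorphic. They are permuted cyclically by the rotations, so $P^\circ$ is irreducible. Multiplication by $\z$ gives an isomorphism
\begin{equation}\label{twist}
P^\circ\otimes\xi^{1/3}\cong P^\circ .
\end{equation}

Let $P$ be the simple module with $P[\xi^{-1}]=P^\circ$. Then $P\in\mathfrak H$. To see this, replace $N$ by its direct image on the graph $\xi=\z^3$, and treat $\z$ as a new variable of integration. Away from the origin, this leaves $H(N,f)$ unchanged.

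Let $V\in\mathfrak H$ be the Fourier transform of $P$. It is a composition factor of the module presented by \eqref{okubo}, and so it is regular holonomic by \eqref{key}. It is neither constant nor supported at a point, since $P$ has rank six. Hence it has nonzero vanishing cycles at some finite point, which we fix. By Lemma \ref{lem:regular} and (H2), $V$ underlies a polarized variation of Hodge structure.

By \eqref{twist} and (H3), we have $\MC_\chi V\cong V$ for $\chi=e^{-2\pi i/3}$. By (H4) and the uniqueness in (H2), there is an integer $k$ such that
\begin{equation}\label{shift}
\mu^{p-k}_\gamma(V)=\mu^{p-e(\gamma)}_{\gamma-1/3}(V)\qquad\text{for all $p$ and $\gamma$.}
\end{equation}
Summing over $p$, we see that $\sum_p\mu^p_\gamma(V)$ is invariant under $\gamma\mapsto\gamma-\frac13$. So there is an integer $d>0$ such that the arcs $(0,\frac13]$ and $(\frac13,1]$ carry vanishing cycles of total dimensions $d$ and $2d$. Now multiply \eqref{shift} by $p$ and sum over $p$ and $\gamma$. We obtain $3dk=d$ or $3dk=2d$, and neither is possible for an integer $k$. \qed

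\end{document}
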